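# Beating the price of anarchy is NP-hard in nonatomic congestion games with saturating costs

Claude

*Autonomous unpublished manuscript*

### Abstract

The price of anarchy compares selfish players with a planner who can compute a social optimum. We compare them with a planner who is restricted to polynomial time. Assuming P ≠ NP, we determine the best trade-off between cost and demand that such a planner can guarantee, apart from its boundary, for every class of separable, continuous, nondecreasing and efficiently computable cost functions. If the class is closed under capping a function at one of its values, this is precisely the trade-off that Wardrop equilibria guarantee. Thus, for general cost functions, it is NP-hard to match the cost of a social optimum with $2-\varepsilon$ times the traffic, although every equilibrium matches that of a social optimum with twice the traffic. For concave cost functions, it is NP-hard to improve on the ratio $4/3$. The lower bounds hold in acyclic multicommodity networks whose arcs all have the same cost function. We also prove a version for parallel links with nonseparable monotone costs, and an unconditional exponential lower bound on communication in games with privately known strategy sets.

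*JEL classification:* C61; C63; C72

*Keywords:* Nonatomic games; Congestion games; Wardrop equilibrium; Price of anarchy; Hardness of approximation

## 1. Introduction

In a nonatomic congestion game, a continuum of players shares resources that become more costly as they are used more heavily. The standard example is the model of Wardrop (1952), in which drivers choose shortest paths in a congested network. Roughgarden and Tardos (2002, 2004) gave two kinds of guarantee for the resulting equilibria. With affine cost functions, an equilibrium costs at most $4/3$ times as much as a social optimum. With arbitrary continuous, nondecreasing cost functions, it costs no more than a social optimum for twice as many players.

Correa, Schulz and Stier-Moses (2008) derived both guarantees from one parameter $\beta$ of the class of cost functions, which they interpreted as a ratio between the areas of two rectangles. The price of anarchy is at most $(1-\beta)^{-1}$, and an equilibrium costs no more than a social optimum for $1+\beta$ times as many players. Their argument does not require the social cost to be convex.

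Without convexity, however, the benchmark in these results may be out of anyone's reach. An equilibrium still solves a convex program, but a social optimum does not. The familiar two-link examples show that the analysis of equilibria is tight. They say nothing about how much of the loss can be recovered by an efficient method of coordination.

In this article, we show that in the worst case none of it can be recovered, provided that costs can saturate. By this we mean that the class of cost functions is closed under the truncation $c\mapsto\min\{c,c(v)\}$. For every such class, unless P = NP, no polynomial-time algorithm improves on either $(1-\beta)^{-1}$ or $1+\beta$, even if it controls every player. Table 1 lists some cases. It is even NP-hard to tell a network whose equilibrium is nearly optimal from one whose equilibrium is nearly as inefficient as the class permits.

**Table 1.** Guarantees of equilibria that no polynomial-time algorithm improves upon, unless P = NP.

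| Nondecreasing cost functions | Cost ratio | Demand factor |
|---|---|---|
| Concave | $4/3$ | $5/4$ |
| Truncated polynomials of degree at most 4 with nonnegative coefficients | $\approx 2.151$ | $\approx 1.535$ |
| Those with $c(0)\ge\eta\,c(x)$ for all $x$ | $1/\eta$ | $2-\eta$ |
| Arbitrary | unbounded | $2$ |

These statements follow from a threshold theorem for arbitrary classes of separable cost functions, together with a new reading of $\beta$. For a saturating function $c$, this parameter measures the distance between $x\,c(x)$ and its convex envelope.

Hardness results that match the price of anarchy are known for planners with limited instruments, such as the removal of arcs (Roughgarden, 2006) and public signals (Bhaskar et al., 2016). Our planner has no such limitation. For atomic games, the complexity of the social optimum was studied by Meyers and Schulz (2012), and by Roughgarden (2014), who used it to bound the price of anarchy from below. The closest work is that of Paccagnan and Gairing (2021). They found the approximation threshold of atomic congestion games in which $x\,c(x)$ is convex, and showed that suitable taxes attain it. Their hardness comes from the indivisibility of players and disappears in the nonatomic model. To our knowledge, no tight threshold was known for nonatomic games with nonconvex social cost.

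Section 2 describes the model. Section 3 relates $\beta$ to convex envelopes and gives the algorithmic half of the threshold theorem. Section 4 proves the matching lower bound. We then apply it to saturating costs (Section 4.1), and extend it to a single player type (Section 4.2) and to communication protocols (Section 4.3). Section 5 concludes.

## 2. Nonatomic congestion games

We use the model of Correa et al. (2008). There are finitely many resources $a\in A$ and player types $i$. Type $i$ has mass $n_i>0$ and a finite set $\mathcal S_i$ of strategies. A strategy $S$ consumes resource $a$ at rate $r_{a,S}\ge0$, and it *uses* $a$ if this rate is positive. The set $X$ of strategy distributions consists of the vectors $(x_S)\ge0$ with $\sum_{S\in\mathcal S_i}x_S=n_i$ for all $i$. The *load* of resource $a$ is $x_a:=\sum_S r_{a,S}x_S$. In a *network*, the resources are the arcs of a directed multigraph, each type is a commodity with an origin and a destination, its strategies are all paths between them, and all positive rates equal one.

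A *cost function* is a continuous, nondecreasing map $c:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Resource $a$ has a cost function $c_a$ from a given class $\mathcal C$, which contains a nonzero function. The social cost is $C(x):=\sum_a c_a(x_a)x_a$. For $K\ge1$, we write
$$\mathrm{OPT}(K):=\min_{x\in X}C(Kx)$$
for the optimal social cost with $K$ times as many players of each type.

An equilibrium $x^{\rm EQ}$ uses only cheapest strategies. It satisfies
$$C(x^{\rm EQ})\le\sum_{a}c_a(x^{\rm EQ}_a)\,x_a\qquad\text{for all }x\in X,\tag{1}$$
and the equilibria are the minimizers of $\sum_a\int_0^{x_a}c_a(s)\,ds$ over $X$ (Beckmann et al., 1956).

Following Correa et al. (2004), and with $0/0=0$, let
$$\beta(c,v):=\max_{x\ge0}\frac{(c(v)-c(x))\,x}{c(v)\,v},\qquad \beta(\mathcal C):=\sup_{c\in\mathcal C,\ v>0}\beta(c,v)\le1 .$$

**Theorem 2.1.** (See Correa et al., 2008, Lemma 4.1 and Theorem 4.2.) *For every $K\ge1$, an equilibrium satisfies $(K-\beta(\mathcal C))\,C(x^{\rm EQ})\le\mathrm{OPT}(K)$.*

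Indeed, (1) and the definition of $\beta$ give
$$K\,C(x^{\rm EQ})\le\sum_a c_a(x_a^{\rm EQ})Kx_a\le C(Kx)+\beta(\mathcal C)\,C(x^{\rm EQ})$$
for all $x\in X$. The cited theorem states the cases $K=1$ and $K=1+\beta(\mathcal C)$.

We measure algorithms on the same scale. A *$(\rho,K)$-algorithm* receives a game with rational data and a tolerance $\tau>0$. The game is given as a network or by lists of strategies, and the algorithm may evaluate the cost functions to any precision. In time polynomial in the size of the game and in $\log(1/\tau)$, it returns an $x\in X$ with
$$C(x)\le\rho\,\mathrm{OPT}(K)+\tau .$$
Whenever we speak of algorithms, we assume that the functions in $\mathcal C$ can be evaluated in polynomial time.

## 3. A graphical interpretation of $\beta$ as a convexity gap

Consider first the cost function $c(x)=\min\{x,1\}$. A resource with load $x$ contributes $x^2$ to the social cost if $x\le1$, and $x$ otherwise. Suppose that many such resources must carry an average load of $1$. An even allocation costs $1$ per resource. It is better to give almost all resources the load $1/2$ and to place the excess on the few that remain. The average cost then approaches $3/4$. In the same way, an average load of $5/4$ can be carried at an average cost approaching $1$. Both points lie on the line $x-1/4$, which touches the graph of $x\,c(x)$ at $1/2$ and is parallel to its linear part. Thus the constants $4/3$ and $5/4$ appear without any reference to selfish behavior.

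In general, put $f(x):=x\,c(x)$, and let $\check f$ be the largest convex function below $f$ on $\mathbb R_{\ge0}$. Then $\check f(z)$ is the infimum of $\sum_j\theta_jf(z_j)$ over all finite convex combinations $z=\sum_j\theta_jz_j$ of nonnegative numbers. Since $\check f\ge0$ and $\check f(0)=0$, the function $\check f$ is nondecreasing.

**Lemma 3.1.** *Let $f(v)>0$ and $K\ge1$. Then*
$$\check f(Kv)\ge(K-\beta(c,v))\,f(v)>0 .$$
*The first inequality is an equality if $c$ is constant on $[v,\infty)$. If $\beta(c,v)>0$, it is an equality only in that case.*

**Proof.** Write $\beta=\beta(c,v)$. The maximum defining $\beta$ is attained at some $x^*\in[0,v]$. We have $\beta<1$, since $\beta=1$ would require $x^*=v$ and $c(x^*)=0$. By the definition of $\beta$, the line $l(x):=c(v)x-\beta f(v)$ lies below $f$ and touches it at $x^*$. Hence $\check f(Kv)\ge l(Kv)=(K-\beta)f(v)$.

Suppose that $c$ is constant on $[v,\infty)$. For $z>Kv$, write $Kv=(1-\theta)x^*+\theta z$. As $f(z)=l(z)+\beta f(v)$,
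$$\check f(Kv)\le(1-\theta)f(x^*)+\theta f(z)=l(Kv)+\theta\beta f(v).$$
Letting $z\to\infty$ sends $\theta$ to $0$ and proves equality.

Finally, suppose that $\beta>0$ and that $c$ is not constant on $[v,\infty)$. Then $f-l$ is positive on $[v',\infty)$ for some $v'<v$, and it grows at least linearly. For small $\kappa>0$, the convex function $l(x)+\kappa\max\{x-v',0\}$ therefore lies below $f$, and so $\check f(Kv)>l(Kv)$. $\square$

The parameter that governs approximability is
$$\gamma_K(\mathcal C):=\sup\left\{\frac{f(v)}{\check f(Kv)}\ :\ c\in\mathcal C,\ f(v)>0\right\}.$$
Let $c^v:=\min\{c,c(v)\}$. We call $\mathcal C$ *closed under truncation* if $c^v\in\mathcal C$ for all $c\in\mathcal C$ and all rational $v>0$. Observe that $\beta(c^v,v')=\beta(c,v')$ for $v'\le v$, and that $\beta(c^v,v')\le\beta(c,v)$ for $v'>v$. Adding all truncations to a class therefore leaves $\beta(\mathcal C)$ unchanged.

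**Corollary 3.2.** *For every class $\mathcal C$ and every $K\ge1$, we have $\gamma_K(\mathcal C)\le(K-\beta(\mathcal C))^{-1}$, where $0^{-1}=\infty$. Equality holds if $\mathcal C$ is closed under truncation.*

**Proof.** The inequality follows from Lemma 3.1. For the equality, apply the lemma to $c^v$ at the point $v$. Rational points suffice because $\beta(c,v)$ is continuous in $v$ wherever $f(v)>0$. $\square$

Replacing a separable objective by its convex envelope is a classical relaxation (Falk and Soland, 1969). It gives the following upper bound.

**Theorem 3.3.** *Let $K\ge1$ and $\gamma_K(\mathcal C)<\infty$.*

(a) *For every $K'>K$, there is a $(\gamma_K(\mathcal C),K')$-algorithm.*

(b) *Suppose that, for some $d$, we have $c(\lambda x)\le\lambda^dc(x)$ for all $c\in\mathcal C$, $x\ge0$ and $\lambda\ge1$. Then there is a $(\rho,K)$-algorithm for every $\rho>\gamma_K(\mathcal C)$.*

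**Proof.** Write $\gamma=\gamma_K(\mathcal C)$ and $f_a(x)=x\,c_a(x)$. Fix rationals $K_1\ge K$ and $\lambda>1$ with $\lambda K_1\le K'$, and let $\tau'=\tau/(3\gamma)$. Choose a rational $z_0>0$ with $\sum_af_a(z_0)\le\tau'$. It can be taken of polynomial length because $f_a(z)\le z\,c_a(1)$ for $z\le1$. Let $\Gamma=\{z_0,\lambda z_0,\lambda^2z_0,\dots\}$ extend just beyond $K_1$ times an upper bound on all feasible loads. Solve the linear program
$$\min\ \sum_{a}\sum_{z\in\Gamma}\theta_{a,z}f_a(z)\quad\text{subject to}\quad x\in X,\quad\theta\ge0,\quad\sum_z\theta_{a,z}=1,\quad\sum_z\theta_{a,z}z\ge K_1x_a\quad(a\in A).$$
It has polynomial size. For a network, we use arc flows and delete cycles afterwards.

Let $y\in X$ attain $\mathrm{OPT}(K')$. The smallest point of $\Gamma$ that is at least $K_1y_a$ either equals $z_0$ or is at most $K'y_a$. The value of the program is therefore at most $\mathrm{OPT}(K')+\tau'$. Conversely, every feasible solution satisfies
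$$f_a(x_a)\le\gamma\check f_a(Kx_a)\le\gamma\check f_a\Big(\sum_z\theta_{a,z}z\Big)\le\gamma\sum_z\theta_{a,z}f_a(z).$$
Evaluating each $f_a(z)$ to within $\tau'/|A|$ loses at most $2\tau'$ in the objective. This proves (a). Under the hypothesis of (b), $\mathrm{OPT}(K')\le(K'/K)^{d+1}\mathrm{OPT}(K)$, and it suffices to take $K'$ close to $K$. $\square$

## 4. The limits of efficient coordination

We now show that Theorem 3.3 cannot be improved. We construct games in which the uneven allocation of Section 3 is feasible if a given formula is satisfiable, whereas otherwise every strategy distribution loads the resources almost evenly. We then turn these games into networks.

Fix a cost function $c$, and let $\Phi(x):=\int_0^xc(s)\,ds$. For a function $F$ and a load vector $x$, let $F[x]$ denote the average of $F(x_a)$ over all resources. We write $[n]$ for $\{1,\dots,n\}$. If $F$ is continuous on a compact interval and $\alpha>0$, then there is a $\kappa$ with
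$$|F(s)-F(t)|\le\alpha+\kappa(s-t)^2\tag{2}$$
on that interval. Hence $F[x]$ and $F[x']$ are close whenever $x$ and $x'$ have entries in a fixed interval and a small mean squared difference.

The reduction starts from the label cover problem.

**Theorem 4.1.** (See Arora et al., 1998; Raz, 1998; and, for the regular form, Feige, 1998.) *For every $\delta>0$, there are integers $L,R,p,q$ and a polynomial-time algorithm that turns a 3-CNF formula into a bipartite graph $(U,W,E)$ with maps $\pi_{uw}:[L]\to[R]$ for $uw\in E$. Nodes in $U$ have degree $p$, and nodes in $W$ have degree $q$. If the formula is satisfiable, there are labels $\ell_u\in[L]$ and $\sigma_w\in[R]$ with $\pi_{uw}(\ell_u)=\sigma_w$ on every edge. Otherwise, no labels achieve this on more than a fraction $\delta$ of the edges.*

We may also assume that
$$|\pi_{uw}^{-1}(\sigma)|\le\delta L\qquad\text{for all }uw\in E,\ \sigma\in[R].\tag{3}$$
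To arrange this, append to every label a coordinate with $\lceil1/\delta\rceil$ possible values, and let the maps copy it.

For an integer $\Delta$ and a finite set $Y$ of positive rationals, call a game *$(\Delta,Y)$-bounded* if all of the following hold. Each type has mass $1$ and at most $\Delta$ strategies. Each strategy uses between $1$ and $\Delta$ resources. Each resource is used by at most $\Delta$ strategies. All positive rates lie in $Y$.

The resources in the next proof play the role of the partition systems of Feige (1998) and of Paccagnan and Gairing (2021).

**Lemma 4.2.** *Fix $v>0$, $K\ge1$ and $\varepsilon>0$. There are $\Delta$, $Y$, $\varepsilon'>0$ and a polynomial-time algorithm that turns a 3-CNF formula into a $(\Delta,Y)$-bounded game with the following properties.*

(a) *If the formula is satisfiable, then $f[Kx]\le\check f(Kv)+\varepsilon$ for some $x\in X$.*

(b) *If it is not, then $f[x]\ge f(v)-\varepsilon$ for all $x\in X$.*

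(c) *In either case, $|f[x]-f(v)|\le\varepsilon$ for all $x\in X$ with $\Phi[x]\le\min_{x'\in X}\Phi[x']+\varepsilon'$.*

**Proof.** Take a convex combination that nearly attains $\check f(Kv)$, perturb its weights and points, and repeat points according to their weights. This gives positive rationals $y_1,\dots,y_M$ with mean $\bar y$ such that
$$\frac1M\sum_{j=1}^Mf(Ky_j)\le\check f(Kv)+\varepsilon,\qquad|f(\bar y)-f(v)|\le\frac\varepsilon2.\tag{4}$$
Let $B:=\max_jy_j$.

The function $\Psi(s):=\Phi(s)-\Phi(\bar y)-c(\bar y)(s-\bar y)$ is nonnegative, and $\Psi(s)=0$ implies $c(s)=c(\bar y)$. By compactness, there is a $\kappa>0$ with
$$|f(s)-c(\bar y)s|\le\frac\varepsilon4+\kappa\Psi(s)\qquad\text{for }s\in[0,B].\tag{5}$$
Put $\varepsilon':=\varepsilon/(8\kappa)$. Using (2), choose $\delta$ so small that every vector $x$ with entries in $[0,B]$ and with mean squared deviation at most $B^2\delta$ from $\bar y$ satisfies
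$$|f[x]-f(\bar y)|\le\frac\varepsilon2,\qquad|\Phi[x]-\Phi(\bar y)|\le\varepsilon'.\tag{6}$$

Apply Theorem 4.1 with this $\delta$. The types of the game are the nodes $u\in U$, and type $u$ has the strategies $(u,\ell)$ for $\ell\in[L]$. The resources are the pairs $(w,\omega)$, where $w\in W$ and $\omega$ is a map from $[R]$ to $[M]$. Strategy $(u,\ell)$ consumes $(w,\omega)$ at rate $y_{\omega(\pi_{uw}(\ell))}/q$ if $uw\in E$, and at rate $0$ otherwise. Each strategy uses $pM^R$ resources, and each resource is used by $qL$ strategies, so the game is bounded as required.

A strategy distribution $x$ defines for each $w$ a probability vector
$$Q_w(\sigma):=\frac1q\sum_{u:\,uw\in E}\ \sum_{\ell:\,\pi_{uw}(\ell)=\sigma}x_{u,\ell},\qquad\sigma\in[R].$$
The load of $(w,\omega)$ is $\sum_\sigma Q_w(\sigma)y_{\omega(\sigma)}\in[0,B]$. For a uniformly random $\omega$, the numbers $y_{\omega(\sigma)}$ are independent, with mean $\bar y$ and variance at most $B^2$. Thus the average load is exactly $\bar y$, and
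$$\frac1{|A|}\sum_a(x_a-\bar y)^2\le\frac{B^2}{|W|}\sum_w\sum_\sigma Q_w(\sigma)^2\le\frac{B^2}{|W|}\sum_w\max_\sigma Q_w(\sigma).\tag{7}$$

For (a), let all players of type $u$ choose the label $\ell_u$ of a consistent labeling. The load of $(w,\omega)$ is then $y_{\omega(\sigma_w)}$, and the claim follows from (4).

For (b), label each $w$ with a maximizer of $Q_w$, and label each $u$ at random, choosing $\ell$ with probability $x_{u,\ell}$. The expected fraction of consistent edges is $|W|^{-1}\sum_w\max_\sigma Q_w(\sigma)$, and this is at most $\delta$. Now combine (7), (6) and (4).

For (c), consider the distribution $x_{u,\ell}\equiv1/L$. By (3), it has $Q_w(\sigma)\le\delta$ throughout. By (7) and (6), the minimum of $\Phi[\cdot]$ over $X$ is therefore at most $\Phi(\bar y)+\varepsilon'$. Let $x$ be as in (c). Its average load is $\bar y$, so $\Psi[x]=\Phi[x]-\Phi(\bar y)\le2\varepsilon'$. Averaging (5) gives $|f[x]-f(\bar y)|\le\varepsilon/2$, and (4) completes the proof. $\square$

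In a network, a player can switch from one path to another wherever they meet. To prevent this from creating new strategies, we make many copies of each type and each resource, and we connect them without short cycles. The connections must also be regular enough that the copies of a resource receive nearly equal loads, whatever the players do.

The method is that of the sparse incomparability lemma (Nešetřil and Rödl, 1989; Kun, 2013), and large girth was used to control routing paths by Andrews and Zhang (2006). We need only one structure of constant size, which we obtain by the deletion argument of Erdős (1959).

**Lemma 4.3.** *For all integers $T\ge2$ and $\chi\ge1$, there are integers $N$ and $J$ and a family $H$ of tuples $h\in[N]^T$, partitioned into classes $H_1,\dots,H_\chi$ of equal size at least $N$, with the following properties.*

(a) *For every class, all positions $s\ne s'$, and all functions $\varphi,\psi:[N]\to[-1,1]$, the average of $\varphi(h_s)\psi(h_{s'})$ over the class differs by at most $1/T$ from the product of the means of $\varphi$ and $\psi$.*

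(b) *Each tuple has a level in $[J]$, and distinct tuples with a common entry have distinct levels.*

(c) *The bipartite multigraph on $H$ and $[N]$ that has an edge from $h$ to $h_s$ for each pair $(h,s)$ contains no cycle of length at most $2J$. Here, two parallel edges count as a cycle.*

**Proof.** Let $D:=16T^2$ and $J:=8\chi^2(D+1)^2T^2$, and let $N$ be large. Draw $(D+1)N$ tuples for each class, independently and uniformly.

Fix a class, two positions, and functions $\varphi,\psi$ with values $\pm1$. By Hoeffding's inequality, the difference in (a) exceeds $1/(2T)$ with probability at most $2e^{-2N}$. There are at most $\chi T^24^N$ such choices. With probability tending to $1$, the difference is therefore at most $1/(2T)$ for all of them. By bilinearity, the same then holds for all functions with values in $[-1,1]$.

Call a tuple *crowded* if it shares an entry with at least $J$ others. The expected number of others with which it shares an entry is at most $\chi(D+1)T^2$. By Markov's inequality, the expected number of crowded tuples is at most $N/8$, and with probability at least $3/4$ there are at most $N/2$.

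A cycle of length $2j$ is specified by $j$ distinct tuples and two distinct positions in each, and it is present with probability $N^{-j}$. The expected number of cycles of length at most $2J$ is thus at most $\sum_{j\le J}(\chi(D+1)T^2)^j$, which does not depend on $N$. With probability tending to $1$, there are at most $N/2$.

Fix an outcome with all three properties. Delete the crowded tuples and one tuple from each short cycle. Then delete further tuples until each class has $DN$ members. This changes the averages in (a) by at most $2/(D+1)\le1/(2T)$. Hence (a) and (c) hold, and a greedy coloring gives (b). $\square$

**Lemma 4.4.** *Fix $\Delta$, $Y$, $\varepsilon>0$ and a finite family $\mathcal F$ of continuous real functions on $\mathbb R_{\ge0}$. There is a polynomial-time algorithm that turns a $(\Delta,Y)$-bounded game into a directed acyclic network with the following property. There is a map $x\mapsto\bar x$ from the feasible path flows of the network onto the strategy distributions of the game such that*
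$$|F[x]-F[\bar x]|\le\varepsilon\qquad\text{for all feasible }x\text{ and all }F\in\mathcal F .$$

**Proof.** Let $B':=\Delta\max Y$. Choose a small rational $\xi>0$ such that $y/\xi$ is an integer for every $y\in Y$, and put $T:=B'/\xi\ge2$. Give resource $a$ exactly $r_{a,S}/\xi$ *slots* for each strategy $S$. Number its slots $1,\dots,T_a$, where $T_a\le T$. Let $S(a,s)$ be the strategy of slot $s$, and let $i(a,s)$ be the type of that strategy.

Color the resources greedily with $\chi:=\Delta^3$ colors, so that resources used by the same type receive distinct colors. Take $N$, $J$ and $H$ from Lemma 4.3, and let $\Lambda$ be a large integer.

*Links and commodities.* For each resource $a$ and each tuple $h$ in the class of its color, create a directed path of $\Lambda$ arcs on new nodes. We call it the *link* $(a,h)$ and give it the level of $h$. For each type $i$ and each $j\in[N]$, create a commodity $(i,j)$ with demand $\xi$ and with its own origin and destination. Assign slot $s$ of link $(a,h)$ to commodity $(i(a,s),h_s)$.

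Let $I$ be the bipartite multigraph on links and commodities that has one edge for each such assignment. Map $(a,h)$ to $h$, map $(i,j)$ to $j$, and map slot $s$ of $(a,h)$ to the edge $(h,s)$. This sends $I$ to the multigraph of Lemma 4.3(c). The map is injective on the edges at a link. It is also injective on the edges at a commodity $(i,j)$, because $h$ determines the color of $a$, and this color and $i$ determine $a$.

A cycle of $I$ therefore maps to a closed walk that never immediately retraces an edge, and such a walk contains a cycle. Hence $I$ has no cycle of length at most $2J$. In particular, a commodity holds at most one slot of any link. Moreover, the links in which $(i,j)$ holds slots have distinct tuples with the common entry $j$, and so they have distinct levels.

*Paths.* For each commodity $(i,j)$ and each $S\in\mathcal S_i$, list by increasing level the links in which the commodity holds a slot with strategy $S$. Join the origin, these links and the destination in this order by new arcs. We call the new arcs *connectors* of the commodity, and the resulting path its *intended path* for $S$. The intended paths of a commodity are internally disjoint. Levels increase along every directed path, so the network is acyclic and no path meets more than $J$ links.

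We claim that every path of a commodity $b$ is intended. This is clear if all connectors on the path belong to $b$. Otherwise, divide its connectors into maximal runs that belong to a single commodity. The owners of these runs are $b=b_0,b_1,\dots,b_k=b$, with $k\ge1$ and $b_{t-1}\ne b_t$. The runs are separated by distinct links $e_1,\dots,e_k$, so $k\le J$. Then $b_0,e_1,b_1,\dots,e_k,b_k$ is a closed walk in $I$ with distinct edges. It contains a cycle of length at most $2J$, which is impossible.

*Loads.* Given a feasible flow $x$ and a strategy $S\in\mathcal S_i$, let $\theta_S(j)$ be the fraction of commodity $(i,j)$ on its intended path for $S$. Define $\bar x_S$ as the mean of $\theta_S$ over $[N]$. Constant functions $\theta_S$ show that this map is onto.

The load of link $(a,h)$ is $\xi\sum_s\theta_{S(a,s)}(h_s)$, whereas $\bar x_a=\xi\sum_s\bar x_{S(a,s)}$. Both lie in $[0,B']$. Their difference is $\xi\sum_s\varphi_s(h_s)$, where $\varphi_s:=\theta_{S(a,s)}-\bar x_{S(a,s)}$ has mean zero and values in $[-1,1]$. By Lemma 4.3(a), the mean square of this difference over the links of $a$ is at most
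$$\xi^2\left(T+T^2\cdot\frac1T\right)=2\xi B'.$$
All resources have the same number of links. By (2), we can therefore choose $\xi$ so that the average of each $F\in\mathcal F$ over the arcs of links is within $\varepsilon/2$ of $F[\bar x]$.

There is one connector for each slot of each link, and one more for each intended path. The game has at most $\Delta|A|$ strategies, and there are at least $N|A|$ links. Connectors thus make up at most a fraction $(T+\Delta)/\Lambda$ of all arcs. Their loads lie in $[0,B']$, so for large $\Lambda$ they change the average of $F$ by at most $\varepsilon/2$.

None of $\xi$, $H$ and $\Lambda$ depends on the game. The construction is therefore deterministic and takes polynomial time. $\square$

We can now prove the main result.

**Theorem 4.5.** *Fix a cost function $c$ and numbers $v>0$, $K\ge1$ and $\varepsilon>0$. There is a polynomial-time algorithm that turns a 3-CNF formula into a directed acyclic network in which every arc has cost function $c$, with the following properties, where $m$ is the number of arcs.*

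(a) *If the formula is satisfiable, then $\mathrm{OPT}(K)\le m(\check f(Kv)+\varepsilon)$.*

(b) *If it is not, then $\mathrm{OPT}(1)\ge m(f(v)-\varepsilon)$.*

(c) *In either case, every equilibrium satisfies $|C(x^{\rm EQ})-mf(v)|\le m\varepsilon$.*

*Consequently, for any class $\mathcal C$ and any $0<\rho<\gamma_K(\mathcal C)$, there is no $(\rho,K)$-algorithm unless* P = NP*, even for acyclic networks with a common cost function.*

**Proof.** Apply Lemma 4.2 with $\varepsilon/2$, and obtain $\varepsilon'$. Then apply Lemma 4.4 to the functions $f$, $s\mapsto f(Ks)$ and $\Phi$, with tolerance $\min\{\varepsilon,\varepsilon'\}/2$. Parts (a) and (b) follow, using for (a) that the map $x\mapsto\bar x$ is onto. An equilibrium of the network minimizes $\Phi[\cdot]$, so its image minimizes $\Phi[\cdot]$ in the game to within $\varepsilon'$. This gives (c).

If $\rho<\gamma_K(\mathcal C)$, choose $c\in\mathcal C$, $v$ and a rational $\varepsilon$ with $\rho(\check f(Kv)+\varepsilon)+3\varepsilon<f(v)$. Run a $(\rho,K)$-algorithm on the network with tolerance $\varepsilon$. For a satisfiable formula, its output costs less than $m(f(v)-2\varepsilon)$. For an unsatisfiable one, it costs at least $m(f(v)-\varepsilon)$. An approximate evaluation of this cost decides satisfiability. $\square$

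Together, Theorems 3.3 and 4.5 show that the curve $\rho=\gamma_K(\mathcal C)$ separates the attainable guarantees from the NP-hard ones.

### 4.1. Cost functions that saturate

Costs saturate when a finite buffer limits the length of a queue, or when overflow can be served at a fixed price. The class of all cost functions is closed under truncation, and so is the class of concave ones. For such classes, the threshold coincides with the guarantee of Theorem 2.1.

**Corollary 4.6.** *Let $\mathcal C$ be closed under truncation, and write $\beta=\beta(\mathcal C)$. The following statements hold for acyclic networks with a common cost function from $\mathcal C$.*

(a) *Unless* P = NP*, there is no $(\rho,K)$-algorithm with $\rho(K-\beta)<1$. In particular, there is no $(\rho,1)$-algorithm with $\rho<(1-\beta)^{-1}$, and no $(1,K)$-algorithm with $K<1+\beta$.*

(b) *Let $1<1+\varepsilon<\rho<(1-\beta)^{-1}$. It is NP-hard to distinguish networks with $C(x^{\rm EQ})\le(1+\varepsilon)\mathrm{OPT}(1)$ from networks with $C(x^{\rm EQ})\ge\rho\,\mathrm{OPT}(1)$. Unless* P = NP*, no polynomial-time algorithm finds a feasible flow of cost at most $C(x^{\rm EQ})/(1+\varepsilon)$ in every network of the second kind.*

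**Proof.** Part (a) combines Theorem 4.5 with Corollary 3.2. For (b), choose $c$ and $v$ with $f(v)>\rho\check f(v)$. Apply Theorem 4.5 with $K=1$ and with a tolerance $\varepsilon_1$ so small that
$$f(v)-\varepsilon_1\ge\rho\,(\check f(v)+\varepsilon_1),\qquad f(v)+\varepsilon_1<(1+\varepsilon)(f(v)-\varepsilon_1).$$
Unsatisfiable formulas give networks of the first kind, and satisfiable formulas give networks of the second kind. A flow of cost at most $C(x^{\rm EQ})/(1+\varepsilon)$ costs less than $m(f(v)-\varepsilon_1)$, by a margin proportional to $m$. It therefore certifies that the formula is satisfiable. $\square$

Concave functions have $\beta=1/4$ (Correa et al., 2004), and the single function $\min\{x,1\}$ already gives the thresholds $4/3$ and $5/4$. The functions $\min\{x^d,1\}$ have $\beta=d/(d+1)^{1+1/d}$, which tends to $1$. Roughgarden and Tardos (2002) proved that $C(x^{\rm EQ})\le\mathrm{OPT}(K)/(K-1)$ for all cost functions and all $K>1$. By part (a), this entire trade-off is optimal among polynomial-time algorithms.

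The same is true of the refined bounds for limited congestion. Correa et al. (2008, Theorem 4.5) replace $\beta$ by $(1-\eta)\beta$ when $c_a(0)\ge\eta\,c_a(x_a^{\rm EQ})$ for all $a$ and the class is closed under subtracting $c(0)$. For rational $\eta\in[0,1)$, consider
$$\hat c:=\eta\,c(v)+(1-\eta)\,c^v .$$
This function satisfies $\hat c(0)\ge\eta\,\hat c(x)$ for all $x$, it is constant on $[v,\infty)$, and $\beta(\hat c,v)=(1-\eta)\beta(c,v)$. By Lemma 3.1 and Theorem 4.5, both refined bounds are NP-hard to improve for every class that contains these functions $\hat c$. The concave class and the unrestricted class do.

### 4.2. A single player type and nonseparable cost functions

The networks above have many commodities. In general congestion games, one player type is enough if $c(0)=0$. The idea is to let each player act for a sample of the original types, and to penalize samples that become too popular.

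**Theorem 4.7.** *Let $c$ be a nonzero cost function with $c(0)=0$, let $K\ge1$, and let $0<\rho<\gamma_K(\{c\})$. Unless* P = NP*, there is no $(\rho,K)$-algorithm for games that have a single player type, explicitly listed strategies, and cost function $c$ on all resources.*

**Proof.** Choose $v$ and $\varepsilon$ with $\rho(\check f(Kv)+2\varepsilon)<f(v)-2\varepsilon$. Consider the game built in the proof of Lemma 4.2. Since $p|U|=q|W|$, each of its strategies satisfies
$$\sum_ar_{a,S}\le pM^RB/q=B|A|/|U|.\tag{8}$$
We fix constants in the following order: a small $\alpha>0$; an integer $G\ge v/\alpha$; an integer $\kappa$ such that $\zeta:=G/\kappa$ satisfies $\kappa f(K\zeta)=KG\,c(K\zeta)\le\varepsilon$; and an integer $t$ with $(v/\zeta)e^{-2\alpha^2t}\le\alpha$. The choice of $\kappa$ is possible because $c(0)=0$.

The new game has one type of mass $1$. A strategy is a sequence $((u_1,\ell_1),\dots,(u_t,\ell_t))$ of old strategies. It consumes each old resource $a$ at rate $(|U|/t)\sum_jr_{a,(u_j,\ell_j)}$. It also consumes a new resource, indexed by $\mathbf u=(u_1,\dots,u_t)$, at rate $\zeta|U|^t$. Finally, we take $|U|^t$ identical copies of each old resource and $\kappa|A|$ identical copies of each new one. The game has polynomial size.

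Regard a strategy distribution as a probability distribution on sequences, and put
$$z_{\mathbf u}:=|U|^t\Pr[\mathbf u],\qquad x_{u,\ell}:=\frac{|U|}t\sum_{j=1}^t\Pr[(u_j,\ell_j)=(u,\ell)].$$
Its social cost, divided by $|A||U|^t$, equals
$$f[x]+\frac\kappa{|U|^t}\sum_{\mathbf u}f(\zeta z_{\mathbf u}),\tag{9}$$
where $f[x]$ is computed from the loads that $x$ induces in the old game.

Suppose that the formula is satisfiable. Choose $\mathbf u$ uniformly and use consistent labels. With $K$ times as many players, the normalized cost is at most $\check f(Kv)+\varepsilon+\kappa f(K\zeta)\le\check f(Kv)+2\varepsilon$.

Suppose that it is unsatisfiable. We claim that (9) is always at least $f(v)-2\varepsilon$, and we may assume that it is at most $f(v)$. Call $\mathbf u$ *heavy* if $\zeta z_{\mathbf u}\ge v$. If the heavy tuples have total probability $\mu$, the second term of (9) is at least $G\,c(v)\mu$. Hence $\mu\le\alpha$.

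Let $U'\subseteq U$. By Hoeffding's inequality, at most a fraction $e^{-2\alpha^2t}$ of all tuples have more than $(|U'|/|U|+\alpha)t$ entries in $U'$. Those among them that are not heavy have total probability at most $(v/\zeta)e^{-2\alpha^2t}\le\alpha$. Writing $m_u:=\sum_\ell x_{u,\ell}$, we conclude that
$$\sum_{u\in U'}m_u\le|U'|+3\alpha|U| .$$
Take $U'=\{u:m_u>1\}$. As $\sum_um_u=|U|$, it follows that $\sum_u|m_u-1|\le6\alpha|U|$.

Normalizing the mass of each type now gives a feasible distribution $x'$ of the old game with $\sum_S|x_S-x'_S|\le6\alpha|U|$. By (8), the loads of $x$ and $x'$ differ by at most $6\alpha B$ on average. Moreover, $x'_a\le B$, and so
$$f(x_a)\ge f(\min\{x_a,B\}),\qquad(\min\{x_a,B\}-x'_a)^2\le B\,|x_a-x'_a| .$$
For small $\alpha$, (2) gives $f[x]\ge f[x']-\varepsilon\ge f(v)-2\varepsilon$. This proves the claim, and we conclude as in Theorem 4.5. $\square$

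Correa et al. (2008) proved their bounds for all continuous, nonnegative cost operators $\tilde c$ that are monotone, meaning that $\langle\tilde c(x)-\tilde c(y),x-y\rangle\ge0$. In that setting, $C(x)=\langle\tilde c(x),x\rangle$, and $\beta$ is the supremum of $\langle\tilde c(v)-\tilde c(x),x\rangle/\langle\tilde c(v),v\rangle$. These bounds are computationally optimal on the simplest possible networks.

**Corollary 4.8.** *Let $0<b\le1$ and $K\ge1$. Unless* P = NP*, there is no $(\rho,K)$-algorithm with $\rho(K-b)<1$ for networks of parallel links with one commodity and a nonseparable monotone cost operator satisfying $\beta\le b$.*

**Proof.** Choose a rational $d>0$ such that $b':=d/(d+1)^{1+1/d}$ satisfies $b'\le b$ and $\rho(K-b')<1$. By Lemma 3.1, Theorem 4.7 applies to $c(x)=\min\{x^d,1\}$. Let $P$ be the matrix of consumption rates of the resulting game. Introduce one link per strategy, with cost operator $\tilde c(x):=P^{\top}c(Px)$, where $c$ acts on each coordinate. Social costs are unchanged. The identity
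$$\langle\tilde c(v)-\tilde c(x),y\rangle=\langle c(Pv)-c(Px),Py\rangle$$
shows that $\tilde c$ is monotone and has $\beta\le b'$. $\square$

### 4.3. Planners with limited communication

The threshold also applies to planners with unlimited computing power who must first learn the players' options. Suppose that the strategy set of each type, which may be exponentially large, is known only to a representative of that type. The representatives communicate by broadcasting bits. The next argument follows the pattern of Nisan (2002) and needs no complexity assumption.

**Theorem 4.9.** *Let $c$ be a nonzero cost function, let $K\ge1$, and let $0<\rho<\gamma_K(\{c\})$. There is a constant $k$ with the following property. Consider games with $k$ types and $m$ resources, all with cost function $c$. Suppose that a randomized protocol outputs, with probability at least $2/3$ on every such game, the loads of some $x\in X$ with $C(x)\le\rho\,\mathrm{OPT}(K)$. Then it communicates $2^{\Omega(m)}$ bits in the worst case.*

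**Proof.** We use the following theorem of Alon et al. (1999). Suppose that $k\ge2$ parties hold subsets of an $n$-element set, which either are pairwise disjoint or all contain a common element. For fixed $k$, distinguishing the two cases with probability $2/3$ requires $\Omega(n)$ bits.

As in (4), choose positive rationals $y_1,\dots,y_M$, with mean $\bar y$ and maximum $B$, and an $\varepsilon>0$, such that
$$\rho(g+\varepsilon)<f(\bar y)-\varepsilon,\qquad\text{where }g:=\frac1M\sum_jf(Ky_j).$$
By (2), there is a $\delta>0$ such that $f[x]\ge f(\bar y)-\varepsilon$ whenever $x\in[0,B]^m$ has mean squared deviation at most $2\delta$ from $\bar y$. Fix $k\ge\max\{2,B^2/\delta\}$.

Draw vectors $z^1,\dots,z^{n+k}\in\mathbb R^m$ whose coordinates are independent and uniform on the list $y_1,\dots,y_M$. By Hoeffding's inequality and a union bound, for some $n=2^{\Omega(m)}$ there is an outcome with
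$$f[Kz^\sigma]\le g+\varepsilon,\qquad\frac1m\sum_a(z^\sigma_a-\bar y)(z^{\sigma'}_a-\bar y)\le\delta\qquad\text{for all }\sigma\ne\sigma'.$$
Given sets $I_1,\dots,I_k\subseteq[n]$, let type $i$ have mass $1/k$, and let its strategies have the rate vectors $z^\sigma$ for $\sigma\in I_i\cup\{n+i\}$.

If the sets have a common element, all players can choose the corresponding strategy, and $\mathrm{OPT}(K)\le m(g+\varepsilon)$. If they are pairwise disjoint, every feasible load vector is a convex combination $\sum_\sigma\theta_\sigma z^\sigma$ with all $\theta_\sigma\le1/k$. Its mean squared deviation from $\bar y$ is at most $B^2\sum_\sigma\theta_\sigma^2+\delta\le2\delta$, so it costs at least $m(f(\bar y)-\varepsilon)$. The output of the protocol therefore distinguishes the two cases. $\square$

## 5. Discussion and concluding remarks

The parameter $\beta$ was introduced to bound the effect of selfishness. Lemma 3.1 shows that, for saturating costs, it also measures the gain from overloading a few resources in order to relieve all others. The results of Section 4 show that this gain can be hidden from every efficient planner. They apply equally to tolls, route recommendations and any other intervention whose outcome is a feasible flow that can be computed in polynomial time.

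These are worst-case statements, and they depend on the class of cost functions. If $x\,c(x)$ is convex throughout the class, as it is for polynomials with nonnegative coefficients, then $\gamma_1(\mathcal C)=1$, and a planner can recover essentially the whole loss. Adding truncations to such a class leaves the guarantees for equilibria unchanged, but it removes the planner's worst-case advantage.

We have not determined the threshold for single-commodity networks with separable costs, or for planar networks. The networks of Theorem 4.5 have many commodities, the games of Theorem 4.7 are not networks, and the costs in Corollary 4.8 are not separable. The price of anarchy is already attained on two parallel links for the usual classes of cost functions (Roughgarden, 2003). It would be interesting to know for which topologies an efficient planner can guarantee strictly more than an equilibrium does.

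## References

Alon, N., Matias, Y., Szegedy, M., 1999. The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58, 137–147.

Andrews, M., Zhang, L., 2006. Logarithmic hardness of the undirected edge-disjoint paths problem. *J. ACM* 53, 745–761.

Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., 1998. Proof verification and the hardness of approximation problems. *J. ACM* 45, 501–555.

Beckmann, M.J., McGuire, C.B., Winsten, C.B., 1956. *Studies in the Economics of Transportation*. Yale Univ. Press, New Haven, CT.

Bhaskar, U., Cheng, Y., Ko, Y.K., Swamy, C., 2016. Hardness results for signaling in Bayesian zero-sum and network routing games. In: *Proceedings of the 17th ACM Conference on Economics and Computation (EC)*, pp. 479–496.

Correa, J.R., Schulz, A.S., Stier-Moses, N.E., 2004. Selfish routing in capacitated networks. *Math. Oper. Res.* 29, 961–976.

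Correa, J.R., Schulz, A.S., Stier-Moses, N.E., 2008. A geometric approach to the price of anarchy in nonatomic congestion games. *Games Econ. Behav.* 64, 457–469.

Erdős, P., 1959. Graph theory and probability. *Canad. J. Math.* 11, 34–38.

Falk, J.E., Soland, R.M., 1969. An algorithm for separable nonconvex programming problems. *Management Sci.* 15, 550–569.

Feige, U., 1998. A threshold of ln n for approximating set cover. *J. ACM* 45, 634–652.

Kun, G., 2013. Constraints, MMSNP and expander relational structures. *Combinatorica* 33, 335–347.

Meyers, C.A., Schulz, A.S., 2012. The complexity of welfare maximization in congestion games. *Networks* 59, 252–260.

Nešetřil, J., Rödl, V., 1989. Chromatically optimal rigid graphs. *J. Combin. Theory Ser. B* 46, 133–141.

Nisan, N., 2002. The communication complexity of approximate set packing and covering. In: *Proceedings of the 29th International Colloquium on Automata, Languages and Programming (ICALP)*, pp. 868–875.

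Paccagnan, D., Gairing, M., 2021. In congestion games, taxes achieve optimal approximation. In: *Proceedings of the 22nd ACM Conference on Economics and Computation (EC)*. Full version: arXiv:2105.07480.

Raz, R., 1998. A parallel repetition theorem. *SIAM J. Comput.* 27, 763–803.

Roughgarden, T., 2003. The price of anarchy is independent of the network topology. *J. Comput. System Sci.* 67, 341–364.

Roughgarden, T., 2006. On the severity of Braess's paradox: Designing networks for selfish users is hard. *J. Comput. System Sci.* 72, 922–953.

Roughgarden, T., 2014. Barriers to near-optimal equilibria. In: *Proceedings of the 55th IEEE Symposium on Foundations of Computer Science (FOCS)*, pp. 71–80.

Roughgarden, T., Tardos, É., 2002. How bad is selfish routing? *J. ACM* 49, 236–259.

Roughgarden, T., Tardos, É., 2004. Bounding the inefficiency of equilibria in nonatomic congestion games. *Games Econ. Behav.* 47, 389–403.

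Wardrop, J.G., 1952. Some theoretical aspects of road traffic research. *Proc. Inst. Civil Engineers, Part II* 1, 325–378.
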